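# On the Minimum Age of Status Updates in Unreliable Multi-Source Systems: A Square-Root Law for Stationary Breakdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sources with weights $w_1\ge\dots\ge w_N$ that generate updates at will and share a server subject to breakdowns. The packet completion times $C_1,C_2,\dots$, which include repairs, may form any stationary sequence with finite variance that does not depend on the schedule. We prove that the minimum weighted average age of information (AoI) is within a factor of six of
$$\Big(\sum_k\sqrt{w_k}\Big)\Big(\mathbb E\Big[\Big(\sum_k\sqrt{w_k}\,C_k\Big)^2\Big]\Big)^{1/2}.$$
The lower bound holds even if all breakdowns are known in advance, and a greedy causal policy achieves the upper bound. We then determine the worst-case cost of choosing the service order independently of the breakdowns. It is a factor $\Theta(\sqrt{\ln N/\ln\ln N})$, and $(1+o(1))\ln N/\ln\ln N$ if the server may not idle. With a larger absolute constant, the law extends to preemptive service of independent, source-dependent integer packet lengths.

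**Index Terms.** Age of information, multi-source scheduling, server failure, correlated service times, square-root law, open-loop scheduling.

## I. Introduction

Age of information (AoI) is the time since the freshest update available at a destination was generated [1]. When several sources share a server, a breakdown lets all of their ages grow together, and the destination must then be refreshed one source at a time. A basic design question is how much freshness is necessarily lost in this way.

The average AoI (AAoI) of first-come, first-served (FCFS) queues was studied for one source in [2] and for several in [3]. Senthil Kumar *et al.* [4] added active breakdowns to the multi-source M/G/1 queue, with exponential lifetimes and general repair times, and proposed correlated Poisson arrivals as future work. Inoue and Takine [5] solved the multi-source M/G/1 queue exactly. Unreliable tandem and parallel servers were treated in [6], [7]. These works evaluate a given discipline.

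For optimal scheduling, the benchmark is the square-root law of broadcast scheduling [8], [9]. If each packet takes time $m$, the weighted AAoI is at least $m(\sum_k\sqrt{w_k})^2/2$, and even a random order fixed in advance comes within a constant factor. Related guarantees cover independent erasures [10], independent service times [11], and unequal update sizes [12]. Optimal policies are known for equal weights with i.i.d. service [13] and for one source with Markov service [14]. With adversarial source-specific channels, no constant competitive ratio is possible [15].

Non-exponential lifetimes make failures cluster, so that completion times are dependent. To our knowledge, the order of the minimum weighted AAoI has not been determined in this case. The closest result on unreliable machines concerns a finite batch of jobs. Epstein *et al.* [16] showed that one sequence is within a factor 4 of the optimal weighted completion time for every breakdown pattern, whereas release dates can force a loss of $\Omega(\log n/\log\log n)$ for $n$ jobs.

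For stationary, schedule-independent completion times with finite variance, this paper contributes: (i) a closed form for the minimum AAoI up to absolute constants (Theorem 1), with an extension to correlated Poisson arrivals independent of the server (Corollary 1); (ii) the worst-case loss of open-loop service orders, with the exact leading constant when idling is not allowed (Theorem 2); (iii) the same closed form for preemptive service with independent, source-dependent integer packet lengths (Theorem 3).

## II. System Model

We first describe the server and the policies, and then reduce the AAoI to a sum of squares.

### A. Multi-Source Model with Unreliable Server

Sources $s_1,\dots,s_N$ have weights $w_1\ge\dots\ge w_N>0$. Let $z_k=\sqrt{w_k}$, with $z_k=0$ for $k>N$, and let $Z=\sum_kz_k$ and $W=\sum_kw_k$.

The server handles one packet at a time, and an interrupted packet resumes after the repair. The *completion time* $C_j\ge0$ of the $j$-th packet served is its service time plus its repair times. We assume that $C=(C_j)$ is stationary and unaffected by the policy, with $m=\mathbb E[C_1]>0$ and $\mathbb E[C_1^2]<\infty$.

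The first two properties hold when service times are i.i.d. across all sources and the failures, marked by their repair times, form an independent stationary process in the server's *operating* time. Exponential lifetimes and i.i.d. repairs, as in [4], give i.i.d. $C_j$.

A policy selects the source $\sigma(j)$ and the start time $t_j$ of packet $j$, subject to $t_1=0$, $D_j:=t_{j+1}-t_j\ge C_j$ and $\mathbb E[t_j]<\infty$. The packet is generated at $t_j$ and delivered at $t_j+C_j$. We call $[t_j,t_{j+1})$ *slot* $j$. Policies may be randomized. A policy is

- *causal* if it uses only past observations;
- *clairvoyant* if it may use the whole sequence $C$;
- *zero-wait* if $D_j=C_j$ for all $j$;
- *open-loop* if the sequence $\sigma$ is independent of $C$, with no restriction on its waiting times.

### B. Average AoI Definition

Let $\Delta_k(t)$ be $t$ minus the largest timestamp delivered from $s_k$, with $\Delta_k(0)=0$. As in [13], [14], the weighted AAoI is
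$$\Delta=\limsup_{n\to\infty}\frac{\mathbb E[A_n]}{\mathbb E[t_{n+1}]},\qquad A_n=\int_0^{t_{n+1}}\sum_kw_k\Delta_k(t)\,dt.\tag{1}$$
Its infimum over causal policies is $\Delta^*$, and its infimum over causal zero-wait policies is $\Delta_0^*$.

Fix $n$ and set $D_j=0$ for $j\notin\{1,\dots,n\}$. We say that $s_k$ is *cut* at slot $j$ if $\sigma(j)=k$. Its cuts divide the slots $1,\dots,n$ into *gaps*: each cut starts a gap, and a possibly empty initial gap precedes the first cut. The *height* of a gap of $s_k$ is $z_k$ times its duration. Let $J_n$ be the sum of all squared heights, and let $\|\cdot\|$ be the Euclidean norm.

If packets were delivered at their start times, $A_n$ would equal $J_n/2$. While packet $j$ is in the server, its source's age is larger by the duration of the preceding gap. If that gap has height $h_j$, the extra area is $z_{\sigma(j)}h_jC_j$. By the Cauchy–Schwarz inequality,
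$$\tfrac12J_n\le A_n\le\tfrac12J_n+\sqrt{WJ_n}\,\|D\|.\tag{2}$$
Splitting a gap cannot increase $J_n$. Also, there are $n+N$ gaps, and their heights sum to $Zt_{n+1}$. Hence
$$J_n\ge W\|D\|^2,\qquad J_n\ge\frac{Z^2t_{n+1}^2}{n+N}.\tag{3}$$

## III. Unreliable Multi-Source System: Minimum AoI

In this section, we show that the optimal $J_n$ is governed on every sample path by the convolution
$$(z*D)_j=\sum_{k\ge1}z_kD_{j-k}.$$
The ordering of the weights is essential. The lower bound is stated for random cuts, which are needed in Section V.

**Lemma 1.** *Fix $D_1,\dots,D_n\ge0$. Let the sources be cut at arbitrary, possibly random, sets of slots, with at most one cut per slot in expectation. Then*
$$\mathbb E[J_n]\ge(\sqrt2-1)^2\|z*D\|^2.$$

*Proof.* See Appendix A. ∎

The *greedy order* gives slot $j$ to a source that maximizes $z_k$ times the time since its last cut, or since time 0 if it has none. Ties go to the least recently served source. The rule itself is classical. It is a version of the greedy and max-weight rules of [9], [10], and is called Reduce-Max in bamboo garden trimming [17].

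**Lemma 2.** *Under the greedy order, on every sample path,*
$$J_n\le4\|z*D\|^2,\qquad A_n\le3\|z*D\|^2.$$

*Proof.* See Appendix B. ∎

Define $y>0$ by
$$y^2=\mathbb E\Big[\Big(\sum_kz_kC_k\Big)^2\Big]=Z^2m^2+\sum_{k,l}z_kz_l\operatorname{Cov}(C_k,C_l).\tag{4}$$
We have $y\ge Zm$, and $y^2\ge W\mathbb E[C_1^2]$ because $C\ge0$.

**Theorem 1.** *In the model of Section II,*
$$\tfrac15\,Zy\le\Delta^*\le6\,Zy,\qquad \frac16\cdot\frac{y^2}{2m}\le\Delta_0^*\le6\cdot\frac{y^2}{2m}.\tag{5}$$
*The lower bounds also hold for clairvoyant and clairvoyant zero-wait policies, respectively. The greedy order achieves both upper bounds, the first with a constant wait $y/Z-m$ after each delivery.*

*Proof.* Suppose that $D_j=C_j+\theta$ for $1\le j\le n$, with a constant $\theta\ge0$. By stationarity and the symmetry of the covariance,
$$\mathbb E\|z*D\|^2=n\big(y^2-Z^2m^2+Z^2(m+\theta)^2\big)+O(1).\tag{6}$$
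For $\theta=0$, Lemma 2 gives $\Delta\le3y^2/m$. For $\theta=y/Z-m$, the bracket in (6) is at most $2y^2$ and $\mathbb E[t_{n+1}]=ny/Z$, so $\Delta\le6Zy$.

Now take any clairvoyant policy. Apply Lemma 1 on each sample path, and use $D_j\ge C_j$, (2), (3) and (6). This gives
$$2\mathbb E[A_n]\ge(\sqrt2-1)^2ny^2-O(1),\qquad 2\mathbb E[A_n]\ge\frac{Z^2(\mathbb E[t_{n+1}])^2}{n+N}.\tag{7}$$
A zero-wait policy has $\mathbb E[t_{n+1}]=nm$, so its bound follows from the first inequality and $(\sqrt2-1)^2>1/6$. In general, the geometric mean of the two inequalities gives $\Delta\ge(\sqrt2-1)Zy/2>Zy/5$. ∎

Thus, up to constants, a breakdown process affects the minimum AAoI only through the mean of $C$ and its covariances at lags below $N$. We next allow the correlated arrivals proposed in [4].

**Corollary 1.** *Suppose that $s_k$ generates packets only at time 0 and at the points of a Poisson process of rate $\lambda_k$. The $N$ processes may be arbitrarily dependent but are jointly independent of $C$. Any generated packet may be sent, also repeatedly. With $\Lambda=\sum_kw_k/\lambda_k$, the minimum AAoI lies between $\max\{Zy/5,\Lambda\}$ and $6Zy+\Lambda$.*

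*Proof.* Let $B_k(t)$ be the time since $s_k$ last generated a packet. Run the policy of Theorem 1, whose decisions depend only on $C$, and send the newest packet of the selected source. Each timestamp is older by $B_k(t_j)$, and $\mathbb E[B_k(t_j)\mid C]\le1/\lambda_k$. This proves the upper bound.

Older timestamps only increase the age, so the bound $Zy/5$ persists. Moreover, $\Delta_k(t)\ge B_k(t)$. For $\epsilon>0$, consider $(1/\lambda_k-\epsilon)t-\int_0^tB_k$. At generation times, this is a random walk with negative drift and steps bounded above. Between them, it rises by at most $1/(2\lambda_k^2)$. Its supremum therefore has finite mean. Since $\mathbb E[t_{n+1}]\to\infty$, we get $\Delta\ge\Lambda-\epsilon W$. ∎

## IV. Open-Loop Service Orders: AoI Analysis

Cyclic and stationary randomized schedulers have open-loop orders. So does an FCFS queue whose arrivals are independent of the server. We first show that such an order suffices under the assumptions of [4].

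**Corollary 2.** *If the $C_j$ are i.i.d., an FCFS queue with independent Poisson sources of rates $\lambda_k=z_k/(2y)$ has steady-state weighted mean age at most $3.5Zy\le18\Delta^*$.*

*Proof.* Let $\lambda=\sum_k\lambda_k$, $\rho_k=\lambda_km$, $\rho=\lambda m\le1/2$ and $C^*(s)=\mathbb E[e^{-sC_1}]$. By [5, Corollary 1], the mean age of $s_k$ is
$$m+\frac{\lambda\mathbb E[C_1^2]}{2(1-\rho)}+\frac{\rho-\rho_k}{\lambda_k}+\frac{1-\rho}{\lambda_kC^*(\gamma)},$$
where $\gamma\in[\lambda_k,\lambda]$ solves $\gamma=\lambda_k+(\lambda-\lambda_k)(1-C^*(\gamma))$. From $1-C^*(\gamma)\le\gamma m$, we get $\gamma m\le\rho_k/(1-\rho+\rho_k)$, and then $C^*(\gamma)\ge(1-\rho)/(1-\rho+\rho_k)$. The last two terms thus sum to at most $1/\lambda_k$. The weighted sum is at most $Wm+\lambda y^2+2Zy\le3.5Zy$. ∎

For general lifetimes, no open-loop order has such a guarantee. The next two lemmas bound the loss from both sides. Write $V(x)=\mathbb E[(C_1+\dots+C_x)^2]$.

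**Lemma 3.** *Let $M\ge L\ge2$ and $K\ge1$ be integers with $M^K\ge N$, and put*
$$\kappa=(1+1/L)^4\Big(\frac{KL}{L-1}+2L^2M\Big).$$
*Using only the weights, one can assign to each $s_k$ a period $p_k$ and a residue class of slots modulo $p_k$, with disjoint classes, such that for every $C$ and every clairvoyant policy,*
$$\sum_kw_k\frac{V(p_k)}{p_k}\le\kappa\liminf_{n\to\infty}\frac{\mathbb E[J_n]}n.\tag{8}$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $K\ge2$ and $L\ge5$ be integers. There is a system with at most $(KL^3)^K$ sources, constant service and repair times, i.i.d. lifetimes and $W\mathbb E[C_1^2]\le3m$, in which*

*(a) every open-loop policy has $\liminf\mathbb E[J_n]/n\ge(L-4)mK^2$;*

*(b) some causal zero-wait policy has $\limsup\mathbb E[J_n]/n\le(L+2)mK$.*

*Proof.* See Appendix D. ∎

Let $\Gamma(N)$ be the supremum, over systems as in Section II with at most $N$ sources, of the best open-loop AAoI divided by $\Delta^*$. The open-loop policy may be tuned to the law of $C$. Define $\Gamma_0(N)$ in the same way with both policies zero-wait.

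**Theorem 2.** *As $N\to\infty$,*
$$\Gamma_0(N)=(1+o(1))\frac{\ln N}{\ln\ln N},\qquad \Gamma(N)=\Theta\left(\sqrt{\frac{\ln N}{\ln\ln N}}\right).$$
*The upper bounds are achieved by periodic orders that depend only on the weights, and they also hold against clairvoyant policies. The lower bounds already hold with i.i.d. lifetimes and constant service and repair times.*

*Proof.* For the upper bounds, take $L=\lceil\ln\ln N\rceil$, $M=\lceil L^{-4}\ln N\rceil$ and $K=\lceil\ln N/\ln M\rceil$ in Lemma 3. Then $M\ge L$ for large $N$, and $\kappa\sim\ln N/\ln\ln N$. Serve each source on its residue class, and give unassigned slots to $s_1$. With zero wait, $\limsup\mathbb E[J_n]/n$ is at most the left side of (8).

Let $J=\liminf\mathbb E[J_n]/n$ for a competing zero-wait policy. Its AAoI is at least $J/(2m)$, and $J\ge W\mathbb E[C_1^2]$ by (3). By (2), the periodic order has AAoI at most $(\kappa+2\sqrt\kappa)J/(2m)$. This bounds $\Gamma_0$.

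When waiting is allowed, use the preceding order in the odd slots. Among the even slots, serve $s_k$ with period $p_k'$, the least power of two that is at least $Z/z_k$. This is feasible because $\sum_k1/p_k'\le1$, by the packing argument in Appendix C. Wait $\theta=\sqrt\kappa\,y/Z$ after each packet. We now use $(a+b)^2\le2a^2+2b^2$, the bound $V(2p)\le4V(p)$, and (8) for the zero-wait greedy policy:
$$\limsup\frac{\mathbb E[J_n]}n\le2\sum_kw_k\frac{V(2p_k)}{2p_k}+4\theta^2\sum_kw_kp_k'\le16\kappa y^2+8Z^2\theta^2=24\kappa y^2.$$
Since $A_n\le3J_n/2$ by (2) and (3), the AAoI is at most $36\sqrt\kappa\,Zy$. Theorem 1 then bounds $\Gamma$.

For the lower bounds, take $L=\lceil\ln\ln N\rceil$ and the largest $K$ with $(KL^3)^K\le N$. Then $K\sim\ln N/\ln\ln N$. Lemma 4 and (2) give
$$\Gamma_0(N)\ge\frac{(L-4)K^2}{(L+2)K+2\sqrt{3(L+2)K}}=(1-o(1))K.$$
With waiting, the geometric mean of Lemma 4(a) and the second bound in (3) shows that every open-loop policy has $\Delta\ge\frac12ZK\sqrt{(L-4)m}$. Lemmas 1 and 4(b) give $y\le(\sqrt2+1)\sqrt{(L+2)mK}$. Since $\Delta^*\le6Zy$, the ratio is $\Omega(\sqrt K)$. ∎

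## V. Source-Dependent Service Times: Minimum AoI

In this section, a slot carries one unit of work, and $C_j$ is the time that this unit takes, including repairs. The assumptions on $C$ are unchanged. A packet of $s_k$ needs a random number of units, distributed as $S_k\in\{1,2,\dots\}$. Lengths are independent of each other and of $C$, and are revealed only on completion. No moment condition is imposed on $S_k$.

In each slot, a policy may start a fresh packet or continue any unfinished one, so packets can be suspended or abandoned. A clairvoyant policy knows $C$ but not the lengths. Define
$$c_k=\inf_{r\in\{1,2,\dots\}}\frac{\mathbb E[\min(S_k,r)]}{\Pr[S_k\le r]}\in[1,\infty),\qquad e_k=\lfloor c_k\rfloor.\tag{9}$$
The quantity $c_k$ is the optimal restart cost of Luby, Sinclair and Zuckerman [18]. Replace $s_k$ by $e_k$ *copies* of weight $w_k/e_k$, and sort the $\tilde N=\sum_ke_k$ copies by weight. Let $\tilde z$, $\tilde Z$ and $\tilde y$ be computed from the copies as before. In particular, $\tilde Z=\sum_k\sqrt{w_ke_k}$.

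**Lemma 5.** *Every clairvoyant policy satisfies (7) with $\tilde N,\tilde Z,\tilde y$ in place of $N,Z,y$. For every constant wait $\theta\ge0$, some causal policy with $D_j=C_j+\theta$ has $\mathbb E[A_n\mid C]\le40\|\tilde z*D\|^2$ for all $n$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *In the preemptive model of this section,*
$$\tfrac15\,\tilde Z\tilde y\le\Delta^*\le80\,\tilde Z\tilde y,\qquad \frac16\cdot\frac{\tilde y^2}{2m}\le\Delta_0^*\le80\cdot\frac{\tilde y^2}{2m}.$$

*Proof.* Repeat the proof of Theorem 1, using Lemma 5 in place of (7) and Lemma 2. ∎

For deterministic lengths, $e_k=S_k$, and the sources are sorted by $w_k/S_k$. This is Smith's ratio rule from batch scheduling.

## VI. Numerical Results and Discussions

We evaluate the closed forms in two cases. No simulation is involved.

In the model of [4], with service time $S$, failure rate $\alpha$ and repair time $R$, the completion times are i.i.d. with mean and variance
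$$m=\mathbb E[S](1+\alpha\mathbb E[R]),\qquad v=(1+\alpha\mathbb E[R])^2\operatorname{Var}(S)+\alpha\mathbb E[S]\mathbb E[R^2].$$
Hence $y^2=Z^2m^2+Wv$. Up to absolute constants, $\Delta^*$ equals $Z^2m+Z\sqrt{Wv}$ and $\Delta_0^*$ equals $Z^2m+Wv/m$. At a fixed mean, the zero-wait optimum is linear in the variance, while the optimum with waiting grows as its square root.

To see the effect of clustering, let $C$ be a two-state Markov chain on $\{0.5,201\}$ with $m=1$ and $\operatorname{Cov}(C_j,C_{j+d})=100\phi^{|d|}$. Take $z_k=0.9^{k-1}$. As $N\to\infty$, $Z\to10$ and
$$y^2\to100+\frac{100}{0.19}\cdot\frac{1+0.9\phi}{1-0.9\phi}.$$

| $\phi$ | Classical bound $Z^2m/2$ | $Zy$ | $y^2/(2m)$ | Lower bound (5) on $\Delta_0^*$ |
|---|---|---|---|---|
| 0 | 50 | 250 | 313 | 52 |
| 0.9 | 50 | 715 | 2557 | 426 |
| 0.99 | 50 | 961 | 4615 | 769 |

The three servers have the same throughput and the same marginal completion time distribution. A bound that uses only these quantities cannot distinguish them.

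## VII. Conclusion

For stationary, schedule-independent completion times with finite variance, we determined the minimum weighted AAoI up to absolute constants. It is governed by the convolution of the completion times with the sorted square roots of the weights. A tuned FCFS queue is within a constant factor of the minimum when completion times are i.i.d., whereas general lifetimes can make every open-loop order lose an unbounded factor, whose growth we identified. The best constants in Theorems 1 and 3 remain open, as does the case of source-specific failure processes.

## Appendix A: Proof of Lemma 1

Write $Y=z*D$, and for $k\ge0$ let
$$\psi_k(j)=\sum_{l<j}z_{j+k-l}D_l.$$
This is the part of $Y_{j+k}$ that comes from slots before $j$. We have $\psi_0(j)=Y_j$, $\psi_N(j)=0$ and $\psi_{k-1}(j+1)=\psi_k(j)+z_kD_j$. Therefore
$$Y_r^2=\sum_{k=1}^N\big[\psi_{k-1}(r-k+1)^2-\psi_k(r-k)^2\big].$$
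Summing over $r$ gives
$$\|Y\|^2=\sum_{k=1}^N\sum_{j=1}^nz_kD_j\big(2\psi_k(j)+z_kD_j\big).\tag{10}$$

Consider a gap of $s_k$ with first slot $b$ and height $h$, and a slot $j$ in it. Since $z$ is nonincreasing, $z_{j+k-l}\le z_{b-l}$ for $l<b$, and $z_{j+k-l}\le z_k$ for $b\le l<j$. Thus
$$\psi_k(j)\le Y_b+z_k(D_b+\dots+D_{j-1}).$$
The gap consequently contributes at most $2hY_b+h^2$ to (10).

Initial gaps have $b=1$ and $Y_1=0$. Every other gap starts at a cut, so the expected sum of $Y_b^2$ over all gaps is at most $\|Y\|^2$. With $\eta^2=\mathbb E[J_n]$, Cauchy–Schwarz gives $\|Y\|^2\le2\eta\|Y\|+\eta^2$. Hence $\eta\ge(\sqrt2-1)\|Y\|$. ∎

## Appendix B: Proof of Lemma 2

Continue the greedy order through $N$ further slots of length zero. Let $x_k(j)$ be the height of the current gap of $s_k$ just before the decision in slot $j$, and let $h_j=\max_kx_k(j)$. The extra slots close all remaining gaps of positive height, so $J_n=\sum_{j\le n+N}h_j^2$.

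During slot $j$, the squared height of $s_k$ grows by $2z_kD_jx_k(j+1)-w_kD_j^2$. Summing these increments gives
$$J_n+W\|D\|^2=2\sum_{j=1}^nD_j\sum_kz_kx_k(j+1).$$
Slots $j+1,\dots,j+k-1$ cut at most $k-1$ sources, and uncut heights do not decrease. Hence $h_{j+k}$ is at least the $k$-th largest of $x_1(j+1),\dots,x_N(j+1)$. The rearrangement inequality gives $\sum_kz_kx_k(j+1)\le\sum_kz_kh_{j+k}$, and so
$$J_n+W\|D\|^2\le2\sum_rh_r(z*D)_r\le2\sqrt{J_n}\,\|z*D\|.$$

Put $\eta=\sqrt{J_n}$, $d=\sqrt W\|D\|$ and $u=\|z*D\|$. Then $\eta^2+d^2\le2\eta u$, so $\eta\le2u$. By (2),
$$A_n\le\tfrac12\eta^2+\eta d\le\tfrac34\eta^2+d^2\le2\eta u-\tfrac14\eta^2\le3u^2.\qquad∎$$

## Appendix C: Proof of Lemma 3

Divide the sources into at most $K$ bands. Band 1 contains the indices $k\le M$, and band $b\ge2$ contains $M^{b-1}<k\le M^b$. Let $Z_b$ and $W_b$ be the sums of $z_k$ and $w_k$ over band $b$, with $Z_0=0$. Put
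$$x_b=LM^b,\qquad q(x)=V(x)/x^2,\qquad Q=\sum_bZ_b^2\,q(x_b).$$

*Lower bound.* Divide the slots into windows of $x_b$ slots, and split the gaps of band $b$ at the window boundaries. One window contains at most $x_b+M^b=(1+1/L)x_b$ pieces, whose heights sum to $Z_b$ times its duration. By Cauchy–Schwarz, their squared heights have expected sum at least $Z_b^2V(x_b)/((1+1/L)x_b)$. Summing over windows and bands shows that every policy has
$$\liminf\mathbb E[J_n]/n\ge Q/(1+1/L).\tag{11}$$

*Construction.* We round periods as in pinwheel scheduling [17]. For $k$ in band $b$, set
$$\tau_k=K'Z_b/z_k+Lx_b,\qquad K'=KL/(L-1).$$
Round $\tau_k$ up to the nearest number $p_k=aL^22^i$ with integers $L\le a<2L$ and $i\ge0$. Since $\tau_k\ge L^3$, we have $p_k\le(1+1/L)\tau_k$. Also $\sum_k1/p_k\le K/K'=1-1/L$.

Group the sources by $a$, and let $d_a$ be the sum of $1/p_k$ in a group. Give the group $\lceil L^2d_a\rceil$ residue classes modulo $L^2$. There are $L$ groups, so at most $L^2$ classes are used.

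Within a group, the periods are multiples of $L^2$ and divide one another. Process them in increasing order. The group's free slots always form a union of residue classes modulo the current period, with density at least its reciprocal. One class is therefore available for each source.

*Cost.* Minkowski's inequality gives $V(p)\le\lceil p/x\rceil^2V(x)$. For $k$ in band $b$, we have $p_k\ge Lx_b$, and hence
$$q(p_k)\le(1+1/L)^2q(x_c)\quad\text{for all }1\le c\le b.\tag{12}$$
If $b\ge2$ and band $b$ is nonempty, then band $b-1$ has at least $M^{b-1}/2$ members. Every $z_k$ in band $b$ is then at most $2Z_{b-1}/M^{b-1}$, so $M^bW_b\le2MZ_{b-1}Z_b$. Together with $W_1\le Z_1^2$, this gives, for every $b$,
$$\sum_{k\text{ in band }b}w_k\tau_k=K'Z_b^2+L^2M^bW_b\le K'Z_b^2+L^2M(Z_{b-1}^2+Z_b^2).$$
Apply (12) with $c=b-1$ to the term $Z_{b-1}^2$, and with $c=b$ to the others. We obtain
$$\sum_kw_kp_kq(p_k)\le(1+1/L)^3(K'+2L^2M)Q.$$
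Combining this with (11) proves (8). ∎

## Appendix D: Proof of Lemma 4

The construction clusters failures on $K$ scales and places one class of sources at each scale. Put $G=KL^2$, $\ell_0=0$ and $\ell_b=(LG)^{b-1}$ for $1\le b\le K$. Class $b$ has $N_b=L(\ell_b-\ell_{b-1})$ sources, each of weight $G^{1-b}/N_b$. There are $L\ell_K\le(KL^3)^K$ sources, and $W\le2$.

Each service takes time $\epsilon$ and each repair takes time 1. Lifetimes, counted in packets, are i.i.d. copies of $\xi\in\{\ell_1,\dots,\ell_K\}$ with $\Pr[\xi\ge\ell_b]=G^{1-b}$. We use the stationary version of this renewal process. We first compute with $\epsilon=0$, so that $C_j\in\{0,1\}$ and $\mathbb E[C_1^2]=m=1/\mathbb E[\xi]$.

*(a)* A window of $x$ slots contains a failure with probability $m\mathbb E[\min(\xi,x)]$. For every $b$,
$$\mathbb E[\min(\xi,x)]\le\sum_{c\le b}\ell_cG^{1-c}+xG^{-b}\le\beta_b+xG^{-b},\qquad \beta_b=\frac{L^{b-1}}{1-1/L}.$$
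By Cauchy–Schwarz, $V(x)\ge mx^2/(\beta_b+xG^{-b})$.

Condition on the open-loop order, which leaves the law of $C$ unchanged. Let class $b$ have $\nu_b$ gaps. Their lengths in slots sum to $N_bn$. By Cauchy–Schwarz again, this class contributes to the conditional mean of $J_n$ at least
$$\frac{G^{1-b}}{N_b}\cdot\frac{m(N_bn)^2}{\nu_b\beta_b+N_bnG^{-b}}\ge\frac{mn^2L(1-1/L)^2}{\nu_b+n/(KL)}.$$
Here we used $N_bG^{1-b}\ge L^b(1-1/L)$. Since $\sum_b\nu_b=n+N$, summing over the $K$ classes gives
$$\liminf\frac{\mathbb E[J_n]}n\ge mLK^2\frac{(1-1/L)^2}{1+1/L}\ge(L-3)mK^2.$$

*(b)* Give the $i$-th packet after the latest interrupted packet to the class $b$ with $\ell_{b-1}<i\le\ell_b$. Serve each class cyclically, and choose arbitrarily before the first failure. A lifetime of length at least $\ell_b$ gives class $b$ exactly $N_b/L$ packets, and a shorter one gives it none. Each source of class $b$ is therefore served in every $L$-th such lifetime.

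Apart from the initial gap, its gap durations are i.i.d. copies of a sum $X$ of $L$ independent geometric variables with mean $g=G^{b-1}$. We have
$$\mathbb E[X^2]/\mathbb E[X]=Lg+g-1\le(L+1)g.$$
Class $b$ has total weight $1/g$, so the renewal-reward theorem gives $\limsup\mathbb E[J_n]/n\le(L+1)mK$.

Finally, let $\epsilon>0$. This only increases the durations in (a). In (b), a complete gap with $X$ failures has at most $2\ell_KX$ slots, so its duration grows by a factor of at most $1+2\epsilon\ell_K$. Both moments of $C_1$ are continuous in $\epsilon$. The stated bounds therefore hold for small $\epsilon$. ∎

## Appendix E: Proof of Lemma 5

*Lower bounds.* Attach an independent length to each pair of a source and a starting slot. Fix one pair with source $s_k$, and condition on $C$, the policy's randomization and all other lengths. Let $r\ge0$ be the number of units that this packet would receive by a given slot if it never completed. It actually receives $\min(S_k,r)$ units, and it completes exactly when $S_k\le r$. By (9), its completion probability is at most its expected work divided by $e_k$.

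Let $f_k(l)=\Pr[\sigma(l)=k\mid C]$. Summing over starting slots shows that, given $C$, the expected number of packets of $s_k$ started and completed in slots $j+1,\dots,j'$ is at most
$$F_k(j,j')=\frac1{e_k}\sum_{j<l\le j'}f_k(l).\tag{13}$$
If there is no such packet, the timestamp of $s_k$ is at most $t_j$ throughout slot $j'$. Extend $F_k$ symmetrically. Integrating the age and using $D_j\ge C_j$ gives
$$2\mathbb E[A_n\mid C]\ge\sum_{j,j'=1}^nC_jC_{j'}\sum_kw_k\big(1-F_k(j,j')\big)^+.\tag{14}$$

Let $U$ be uniform on $(0,1)$, and cut all copies of $s_k$ at each slot $l$ where $\lfloor U+F_k(0,l)\rfloor$ increases. The expected number of cuts in slot $l$ is $\sum_kf_k(l)=1$. Slots $j$ and $j'$ lie in the same gap of a copy with probability $(1-F_k(j,j'))^+$. The right side of (14) is thus the mean of $J_n$ for these cuts, with durations $C_1,\dots,C_n$. Lemma 1 and (6) give the first bound in (7).

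If $s_k$ has $d_k$ deliveries in the first $n$ slots, then
$$2A_n\ge t_{n+1}^2\sum_k\frac{w_k}{d_k+1}\ge\frac{\tilde Z^2t_{n+1}^2}{\sum_ke_k(d_k+1)}.$$
By (13), the denominator has mean at most $n+\tilde N$. Jensen's inequality for $(t,x)\mapsto t^2/x$ gives the second bound in (7).

*Upper bound.* Run the greedy order on the copies, and give each slot to the source of the selected copy. The copies of one source are selected cyclically. Let $u_1\le u_2\le\cdots$ be the start times of the slots up to $n$ given to $s_k$. Set $u_i=0$ for $i\le0$, and $u_i=t_{n+1}$ after the last such slot. The copies of $s_k$ contribute to $J_n$ the amount
$$J^{(k)}=\frac{w_k}{e_k}\sum_i(u_{i+e_k}-u_i)^2.$$

Group the slots of $s_k$ into frames of $4e_k$ slots, with a uniformly random offset. Let $T_i$ be the time from the start of frame $i$ to the start of the next, truncated to $[0,t_{n+1}]$. Averaging over the offset and applying Cauchy–Schwarz gives
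$$\mathbb E\Big[\sum_iT_i^2\,\Big|\,C\Big]=\frac1{4e_k}\sum_i(u_{i+4e_k}-u_i)^2\le\frac{4J^{(k)}}{w_k}.$$

Since $c_k<2e_k$, some cutoff $r$ makes the ratio in (9) at most $2e_k$. Start a fresh packet at the beginning of each frame, and whenever the current packet completes or has received $r$ units. Under this restart rule, the work until the first delivery has mean at most $2e_k$. By Markov's inequality, each full frame delivers with probability at least $1/2$, independently of the others given $C$ and the offset.

During frame $i$, the conditional mean age is therefore at most the time elapsed in the frame plus $\sum_{d\ge1}2^{1-d}T_{i-d}$. Its integral is at most
$$\tfrac12\sum_iT_i^2+\sum_{d\ge1}2^{1-d}\sum_iT_iT_{i-d}\le\tfrac52\sum_iT_i^2.$$
Summing over the sources gives $\mathbb E[A_n\mid C]\le10J_n$, and $J_n\le4\|\tilde z*D\|^2$ by Lemma 2. ∎

## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

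[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, 2020.

[4] M. Senthil Kumar, A. Dadlani, M. Moradian, A. Khonsari, and T. A. Tsiftsis, "On the age of status updates in unreliable multi-source M/G/1 queueing systems," *IEEE Commun. Lett.*, vol. 27, no. 2, 2023; arXiv:2208.01619.

[5] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167.

[6] M. Senthil Kumar, A. Dadlani, and H. Tabassum, "Age of information in unreliable tandem queues," arXiv:2506.09245.

[7] "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341.

[8] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Perform. Eval.*, vol. 5, no. 4, 1985.

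[9] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, no. 3, 2002.

[10] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[11] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

[12] "Scheduling policies for age minimization in wireless networks with mixed update sizes," arXiv:2503.23658.

[13] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Optimal sampling and scheduling for timely status updates in multi-source networks," *IEEE Trans. Inf. Theory*, vol. 67, no. 6, 2021.

[14] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

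[15] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471.

[16] L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie, "Universal sequencing on an unreliable machine," *SIAM J. Comput.*, vol. 41, no. 3, 2012.

[17] L. Gąsieniec, T. Jurdziński, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik, "Perpetual maintenance of machines with different urgency requirements," *J. Comput. Syst. Sci.*, vol. 139, art. 103476, 2024.

[18] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.
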